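\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\boldsymbol{1}_{\{#1\}}}

\title{Weak Convergence of Conditional Principal Component Processes:\\ An Elementary Proof based on L\'evy's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the limit theorem of Cui and Li for the estimated component processes used in testing parametric conditional distributions. The estimated process is expanded only at fixed points. Tightness follows from L\'evy's inequality for partial sums, after sorting the observations. No stochastic integral, entropy calculation or uniform law of large numbers is needed, and no smoothness or moment condition on the parametrization is added. Two hypotheses that the original statement leaves implicit, continuity of the null distribution and a central limit theorem for the weighting function, are made explicit. Examples show that the theorem is false without either.
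\end{abstract}

\section{Introduction}

Many econometric models prescribe the whole distribution of a response $Y$ given covariates $X$, up to a parameter in $\Theta\subseteq\R^p$. Checking such a model means testing
\[
H_0:\ \PP[Y\le y\mid X]=F(y\mid X,\theta_0)\quad\text{a.s., for all $y\in\R$ and some $\theta_0\in\Theta$.}
\]
\citet{andrews1997} based an omnibus test of $H_0$ on a residual marked empirical process. Splitting such a process into principal components goes back to \citet{durbin1972} and \citet{durbin1975} for unconditional distributions, and to \citet{stute1997} for regression. \citet{cui2024} carried this out for conditional distributions. Their main result, Theorem 2, states that each component process has a Gaussian limit when $\theta_0$ is estimated. Their Theorems 1 and 3 are the versions for a known parameter and for weighted sums of components.

The only proof of this result known to us is theirs. It writes each principal component as a stochastic integral, makes a Taylor expansion, and bounds a remainder in mean square. Two points are left open there. The integrand of the remainder depends on the whole sample through the estimator, so the cross terms in its second moment need not vanish. Moreover, the bound concerns one point of the index set, whereas weak convergence needs uniform control. The standard way to settle such points is the theory of empirical processes indexed by estimated functions \citep{vdvw2007}. One proves an entropy bound or a Donsker property for a class of functions built from the model, relying on chaining theorems, and then expands the drift uniformly over the index set.

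In this paper we avoid both steps. The principal components are symmetric and independent of the covariates, so they supply their own random signs. The eigenfunctions have bounded variation, so sums of them with random signs are mixtures of ordinary partial sums, to which L\'evy's inequality applies. The resulting bound gives tightness in both arguments of the process. It then suffices to identify the limit at fixed points, which takes the product rule and the ordinary law of large numbers. All three theorems come out of this one argument.

Section 2 states the assumptions and theorems. Section 3 presents the two lemmas behind the proof and discusses their origins. Section 4 concludes. Appendix A contains the whole proof. Appendix B, which the proof does not use, examines the two implicit assumptions.

\section{Limit Theory for Principal Components}

\subsection{Component Processes}

Let $\{Y_i,X_i\}_{i\ge1}$ be i.i.d.\ copies of $(Y,X)$, let $F_X$ be the law of $X$, and let $\PP_n$ denote the average over the first $n$ observations. Let $h(v,x)$, $v\in\Pi$, be a real weighting function; a complex one is handled by listing its real and imaginary parts separately. The index set $\Pi$ may be $\R^{d'}$ or any Borel subset of a Polish space. We take $F$ and $h$ jointly Borel and the probability space complete, so that the suprema below are measurable.

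Put $T(y,x)=F(y\mid x,\theta_0)$ and, for $j\ge1$,
\[
\mu_j=(j\pi)^{-2},\qquad f_j(y,x)=\sqrt2\sin\big(j\pi T(y,x)\big),\qquad g_j(y,x)=\sqrt2\cos\big(j\pi T(y,x)\big).
\]
Cui and Li decompose the process $n^{-1/2}\sum_i h(v,X_i)\{\ind{Y_i\le y}-T(y,X_i)\}$ as $\sum_j\mu_j^{1/2}c_{n,j}(y,v)$, where
\begin{equation}\label{c}
c_{n,j}(y,v)=n^{-1/2}\sum_{i=1}^n h(v,X_i)f_j(y,X_i)g_j(Y_i,X_i).
\end{equation}
The estimated component process $\hat c_{n,j}$ is \eqref{c} with an estimator $\hat\theta$ in place of $\theta_0$, in both $f_j$ and $g_j$. We use only these definitions, and not the decomposition.

\subsection{Assumptions}

Write $\dot F$ for the row vector $\partial F/\partial\theta$. The first four assumptions are those of Cui and Li, who follow \citet{andrews1997} in (A1)--(A3).

\medskip
\noindent\textbf{(A1).} There is a neighborhood of $\theta_0$ on which $F(y\mid x,\cdot)$ is differentiable, for $F_X$-almost every $x$ and all $y$.

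\medskip
\noindent\textbf{(A2).} Let $\Delta_0(y,v)=\E[\dot F(y\mid X,\theta_0)h(v,X)]$. For every positive sequence $r_n\to0$,
\[
e_n:=\sup_{y,v}\ \sup_{\|\theta-\theta_0\|\le r_n}\Big\|\frac1n\sum_{i=1}^n\dot F(y\mid X_i,\theta)h(v,X_i)-\Delta_0(y,v)\Big\|\to0\quad\text{a.s.}
\]

\noindent\textbf{(A3).} $\Delta_0$ is bounded and uniformly continuous.

\medskip
\noindent\textbf{(A4).} $n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n l(X_i,Y_i,\theta_0)+o_p(1)$, where $l(X,Y,\theta_0)$ has mean zero and a finite, positive definite covariance matrix.

\medskip
Two further conditions are implicit in their paper. The first enters when they substitute $u=T(y,x)$ to show that the $f_j$ are orthonormal. The second enters when they invoke a functional central limit theorem, which cannot hold for arbitrary $h$.

\medskip
\noindent\textbf{(A5).} $T(\cdot,X)$ is continuous a.s.

\medskip
\noindent\textbf{(A6).} The weights form a Donsker class with bounded means. That is, $H(x):=\sup_v|h(v,x)|$ is finite, $\sup_v|\E h(v,X)|<\infty$, and $n^{-1/2}\sum_i\{h(\cdot,X_i)-\E h(\cdot,X)\}$ converges weakly in $\ell^\infty(\Pi)$ to a tight limit.

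\medskip
Assumption (A6) does not involve $Y$, the model or the estimator, and it allows unbounded weights. Appendix B discusses it for the three families of weights that Cui and Li consider. It also shows that (A5) cannot be dropped, and that (A6) is already necessary in the normal location model.

We use (A6) through the usual equicontinuity criterion. Let $\epsilon_1,\epsilon_2,\ldots$ be independent fair signs, independent of the covariates. Then $\E h^2(v,X)<\infty$ for each $v$, and
\begin{equation}\label{rho}
\inf_\kappa\,\limsup_{n\to\infty}\rho_n(\kappa)=0,\qquad
\rho_n(\kappa):=\E\sup_v\Big|n^{-1/2}\sum_{i=1}^n\epsilon_i\{h(v,X_i)-h(\kappa v,X_i)\}\Big|,
\end{equation}
where $\kappa$ runs over the Borel maps $\Pi\to\Pi$ with finite range. Indeed, a class satisfying (A6) is totally bounded in $L^2(F_X)$, and the expected modulus of continuity of its empirical process at distance $\delta$ vanishes as $n\to\infty$ and then $\delta\to0$ \citep[Corollary 2.3.12]{vdvw1996}. If $\kappa$ sends $v$ to the first nearest point of a finite $\delta$-net, symmetrization bounds $\rho_n(\kappa)$ by $\delta$ plus twice that expected modulus.

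\subsection{Asymptotic Results}

Throughout, $\stackrel{d}{\to}$ means weak convergence to a tight limit in $\ell^\infty(\R\times\Pi)$, the bounded functions under the supremum norm. The statements and their numbering are due to \citet{cui2024}.

\begin{theorem}
Under $H_0$, (A5) and (A6), $c_{n,j}\stackrel{d}{\to}c_{\infty,j}$, jointly for any finite set of indices $j$. The limits are independent centered Gaussian processes, and $c_{\infty,j}$ has covariance
\[
\E\big[h(v_1,X)h(v_2,X)f_j(y_1,X)f_j(y_2,X)\big].
\]
\end{theorem}

To describe the effect of estimation, define
\begin{align*}
A_j(y,v)&=\mu_j^{-1/2}\,\E\Big[h(v,X)f_j(y,X)\int_\R\dot F(s\mid X,\theta_0)f_j(s,X)\,T(ds,X)\Big],\\
\zeta_j(y,v)&=h(v,X)f_j(y,X)g_j(Y,X)-A_j(y,v)\,l(X,Y,\theta_0).
\end{align*}

\begin{theorem}
Under $H_0$ and (A1)--(A6), $\hat c_{n,j}\stackrel{d}{\to}\tilde c_{\infty,j}$, jointly for any finite set of indices $j$. The limits are jointly Gaussian and centered, with
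\[
\mathrm{cov}\big[\tilde c_{\infty,j}(y_1,v_1),\tilde c_{\infty,k}(y_2,v_2)\big]=\mathrm{cov}\big[\zeta_j(y_1,v_1),\zeta_k(y_2,v_2)\big].
\]
\end{theorem}

\begin{theorem}
Under $H_0$ and (A1)--(A6), for any $w\in\R^m$, the process $\sum_{j=1}^m w_j\hat c_{n,j}$ converges weakly to a centered Gaussian process with the covariance function of $\sum_{j=1}^m w_j\zeta_j$.
\end{theorem}

\section{Two Elementary Bounds}

The assumptions mention no dominating function for $\dot F$. The first lemma shows that they already contain one. It is the only place where (A2) and (A3) are used, and it needs only the boundedness in (A3). We adopt the convention $0\cdot\infty=0$.

\begin{lemma}\label{env}
Let $D_r(x)=\sup\{\|\dot F(y\mid x,\theta)\|:y\in\R,\ \|\theta-\theta_0\|\le r\}$. Under (A1)--(A3), $\E[H(X)D_r(X)]<\infty$ for some $r>0$.
\end{lemma}

This adapts the Borel--Cantelli proof of the converse of the strong law to shrinking neighborhoods. For a fixed class of functions, the corresponding fact is that a strong Glivenko--Cantelli class with bounded means has an integrable envelope; see \citet{gine1984} and \citet{vdvw2000}.

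The second lemma removes a supremum over $y$ at the cost of a constant.

\begin{lemma}\label{max}
Let $b_1,\ldots,b_n$ be vectors in a normed space. Let $a_1,\ldots,a_n$ be real functions on $[\alpha,\beta]\subseteq[-\infty,\infty]$, where $a_i(\alpha)=0$ and $a_i$ has total variation at most $V_i<\infty$. Then, for independent fair signs $\epsilon_i$ and $q\in\{1,2\}$,
\[
\E\sup_y\Big\|\sum_{i=1}^n\epsilon_ia_i(y)b_i\Big\|^q\le8\,\E\Big\|\sum_{i=1}^n\epsilon_iV_ib_i\Big\|^q.
\]
\end{lemma}

Its ingredients are classical, and we claim no priority for it. Sorting the sample to obtain a random walk is a familiar way to treat the symmetrized empirical distribution function. A maximal inequality for partial sums is also how a time index is added to a Donsker class in \citet[Theorem 2.12.1]{vdvw1996}. Functions of bounded variation are reduced to indicators in, for example, \citet{radulovic2017}.

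The simplification comes from applying Lemma \ref{max} twice. With $q=1$ and $b_i\in\ell^\infty(\Pi)$, it reduces the problem to finitely many $v$. With $q=2$ and real $b_i$, it bounds the mean squared oscillation over an interval of $y$ by the \emph{square} of the conditional probability of that interval. These squares have a small sum over a fine grid, so a single grid suffices and no chaining is needed. The estimator is removed beforehand by a finite net for $n^{1/2}(\hat\theta-\theta_0)$, a standard device found, for instance, in \citet[Theorem 2.3]{vdvw2007}.

\section{Conclusion}

The limit theory of the conditional principal components rests on their symmetry and on the bounded variation of the eigenfunctions. These two properties turn tightness into a statement about partial sums, and the effect of estimation then has to be computed only at fixed points. In particular, $\dot F$ need not be continuous or square integrable. Responses with atoms require a different centering, as Appendix B shows, and are not treated here.

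\appendix

\section{Proofs}

We use three textbook facts.
\begin{itemize}
\item \emph{L\'evy's inequality} \citep[Proposition 2.3]{ledoux1991}. The partial sums $S_k$ of independent symmetric random vectors satisfy $\PP(\max_{k\le n}\|S_k\|>\lambda)\le2\PP(\|S_n\|>\lambda)$.
\item \emph{Khintchine's inequality}. For real $z_i$, $(\sum_iz_i^2)^{1/2}\le\sqrt3\,\E|\sum_i\epsilon_iz_i|$.
\item \emph{The criterion for weak convergence} \citep[Theorem 18.14]{vdv1998}. Processes $Z_n$ with bounded paths converge weakly to a tight limit if their finite-dimensional distributions converge and they satisfy:
\begin{itemize}
\item[(T)] for every $\varepsilon>0$ there is a finite partition of the index set such that
\[
\limsup_n\PP(Z_n\text{ oscillates by more than $\varepsilon$ on some cell})\le\varepsilon.
\]
\end{itemize}
\end{itemize}

\noindent\textbf{Proof of Lemma \ref{env}:}

Otherwise $\sum_n\PP(HD_r>n)=\infty$ for every small $r>0$. Keeping $r_n$ constant on sufficiently long consecutive blocks, we find $r_n\downarrow0$ with $\sum_n\PP(HD_{r_n}>n)=\infty$. By the second Borel--Cantelli lemma, $H(X_n)D_{r_n}(X_n)>n$ infinitely often, a.s. But the $n$-th summand in (A2) is the difference of two consecutive sums, and $r_n\le r_{n-1}$. Hence
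\[
H(X_n)D_{r_n}(X_n)\le ne_n+(n-1)e_{n-1}+\sup_{y,v}\|\Delta_0(y,v)\|=o(n)\quad\text{a.s.},
\]
a contradiction. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{max}:}

Suppose first that every $a_i$ is nondecreasing. Then $0\le a_i\le V_i$, and
\[
\sum_{i=1}^n\epsilon_ia_i(y)b_i=\int_0^1\sum_{i\in J(s,y)}\epsilon_iV_ib_i\,ds,\qquad J(s,y)=\{i:a_i(y)>sV_i\}.
\]
For fixed $s$, the sets $J(s,y)$ increase with $y$. After a nonrandom reordering of the indices, the inner sums are therefore partial sums of $\sum_i\epsilon_iV_ib_i$. Jensen's inequality in $s$ and L\'evy's inequality give the claim with constant $2$. In general, $a_i$ is the difference of its positive and negative variations, which multiplies the constant by $2^q\le4$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorems 1, 2 and 3:}

Fix $j$, and let $C$ denote constants depending only on $j$. Let $f^\theta$ and $g^\theta$ be $f_j$ and $g_j$ with $\theta$ in place of $\theta_0$. Take $r$ and $D=D_r$ from Lemma \ref{env}. By the mean value theorem, for all $y$ and all $\theta,\theta'$ within $r$ of $\theta_0$,
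\begin{equation}\label{lip}
|f^\theta(y,x)-f^{\theta'}(y,x)|+|g^\theta(y,x)-g^{\theta'}(y,x)|\le CD(x)\|\theta-\theta'\|.
\end{equation}
Let $c_n^t$ be the process \eqref{c} at the parameter $\theta_0+n^{-1/2}t$. Thus $c_{n,j}=c_n^0$ and $\hat c_{n,j}=c_n^{\hat t}$, where $\hat t=n^{1/2}(\hat\theta-\theta_0)=O_p(1)$.

By $H_0$ and (A5), $T(Y,X)$ is uniform on $(0,1)$ and independent of $X$. So $\xi=g_j(Y,X)$ is bounded, symmetric, a.s.\ nonzero and independent of $X$. We may thus write $\xi_i=g_j(Y_i,X_i)=\epsilon_i|\xi_i|$, where the $\epsilon_i$ are independent fair signs, independent of all the pairs $(X_i,|\xi_i|)$.

\medskip
\noindent\emph{Step 1: the limit at a fixed point.} Fix $(y,v)$, and let $Q(\theta)=h(v,X)f^\theta(y,X)g^\theta(Y,X)$. Its derivative at $\theta_0$ is
\[
\dot Q=j\pi\,h(v,X)\big\{g_j(y,X)\dot F(y\mid X,\theta_0)\,\xi-f_j(y,X)f_j(Y,X)\dot F(Y\mid X,\theta_0)\big\}.
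\]
Both terms are dominated by $CHD$, and the first has mean zero given $X$. Therefore $\E\dot Q=-A_j(y,v)$. For $\delta\le r$, put
\[
R_\delta=\sup_{0<\|u\|\le\delta}|Q(\theta_0+u)-Q(\theta_0)-\dot Qu|/\|u\|.
\]
Then $R_\delta\le CHD$ by \eqref{lip}, and $R_\delta\to0$ as $\delta\to0$ by (A1), so $\E R_\delta\to0$. Whenever $\|\hat\theta-\theta_0\|\le\delta$,
\[
|\hat c_{n,j}(y,v)-c_{n,j}(y,v)-(\PP_n\dot Q)\,\hat t\,|\le\|\hat t\|\,\PP_nR_\delta.
\]
Let $n\to\infty$ and then $\delta\to0$. The law of large numbers gives
\begin{equation}\label{point}
\hat c_{n,j}(y,v)=c_{n,j}(y,v)-A_j(y,v)\,\hat t+o_p(1).
\end{equation}

\noindent\emph{Step 2: reduction to a fixed $t$.} It remains to verify (T) for $c_n^{\hat t}$. By \eqref{lip}, for $s,t$ in a fixed ball and large $n$,
\[
\sup_{y,v}|c_n^s(y,v)-c_n^t(y,v)|\le C\|s-t\|\,\PP_n(HD).
\]
Both $\hat t$ and $\PP_n(HD)$ are $O_p(1)$. So for each $\varepsilon>0$ there is a finite set of values $t$ such that, with probability at least $1-\varepsilon$ for large $n$, $c_n^{\hat t}$ is uniformly within $\varepsilon$ of one of the $c_n^t$. Taking a common refinement of partitions, it suffices to prove (T) for each fixed $t$.

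Fix $t$, and let $\theta_n=\theta_0+n^{-1/2}t$ with $n$ large. By \eqref{lip}, $g^{\theta_n}(Y_i,X_i)=\xi_i+n^{-1/2}\eta_{ni}$ with $|\eta_{ni}|\le C\|t\|D(X_i)$. Hence
\begin{equation}\label{split}
c_n^t(y,v)=n^{-1/2}\sum_{i=1}^n\epsilon_i|\xi_i|f^{\theta_n}(y,X_i)h(v,X_i)+n^{-1}\sum_{i=1}^n\eta_{ni}f^{\theta_n}(y,X_i)h(v,X_i).
\end{equation}
We bound increments of the first sum by Lemma \ref{max}, conditionally on the pairs $(X_i,|\xi_i|)$, and those of the second by the triangle inequality. The lemma applies because $a_i=|\xi_i|f^{\theta_n}(\cdot,X_i)$ vanishes at $-\infty$, and its variation on any interval is at most $2j\pi$ times the increment of $F(\cdot\mid X_i,\theta_n)$ there.

\medskip
\noindent\emph{Step 3: oscillation in $v$.} Let $b(v,x)=h(v,x)-h(\kappa v,x)$, with $\kappa$ as in \eqref{rho}. For the first sum in \eqref{split}, use Lemma \ref{max} with $q=1$, $V_i=2j\pi$ and $b_i=n^{-1/2}b(\cdot,X_i)\in\ell^\infty(\Pi)$. For the second, note that $|b|D\le K|b|+2HD\ind{D>K}$ for any $K>0$, and that Khintchine's inequality, given the covariates, yields
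\[
\E\sup_v\PP_n|b(v,\cdot)|\le\E\sup_v\big(\PP_nb^2(v,\cdot)\big)^{1/2}\le\sqrt3\,\rho_n(\kappa).
\]
Together these give
\begin{equation}\label{oscv}
\E\sup_{y,v}|c_n^t(y,v)-c_n^t(y,\kappa v)|\le C(1+K\|t\|)\rho_n(\kappa)+C\|t\|\,\E\big[HD\ind{D>K}\big].
\end{equation}
Choosing first $K$ and then $\kappa$ makes the limit superior of the right side as small as we please.

\medskip
\noindent\emph{Step 4: oscillation in $y$.} Fix $v$ and a grid $-\infty=y_0<\cdots<y_L=\infty$. Let
\[
p_{nk}(x)=F(y_k\mid x,\theta_n)-F(y_{k-1}\mid x,\theta_n),\qquad\omega_n(x)=\max_kp_{nk}(x)\le1.
\]
On $I_k=[y_{k-1},y_k]$, apply Lemma \ref{max} to the functions $a_i-a_i(y_{k-1})$, with $q=2$, $V_i=2j\pi p_{nk}(X_i)$ and $b_i=n^{-1/2}h(v,X_i)$. It bounds the mean squared oscillation of the first sum in \eqref{split} on $I_k$ by $C\E[h^2(v,X)p_{nk}^2(X)]$. Add over $k$ and use $\sum_kp_{nk}^2\le\omega_n$. The second sum oscillates on every $I_k$ by at most $C\|t\|\PP_n(HD\omega_n)$. Therefore
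\begin{equation}\label{oscy}
\E\max_k\sup_{y\in I_k}|c_n^t(y,v)-c_n^t(y_{k-1},v)|\le C\big(\E[h^2(v,X)\omega_n]\big)^{1/2}+C\|t\|\,\E[HD\omega_n].
\end{equation}
As $n\to\infty$, (A1) gives $\omega_n(x)\to\max_k\{T(y_k,x)-T(y_{k-1},x)\}$. By (A5), this limit tends to zero for almost every $x$ as the grid increases to a dense subset of $\R$. By dominated convergence, a fine enough grid makes the limit superior of \eqref{oscy} as small as we please.

Choose one grid that serves the finitely many $v$ in the range of $\kappa$. Then \eqref{oscv}, \eqref{oscy} and Markov's inequality give (T) for $c_n^t$, the cells being the products of the grid intervals with the level sets of $\kappa$.

\medskip
\noindent\emph{End of the proof.} By \eqref{point}, (A4) and the multivariate central limit theorem, the finite-dimensional distributions of $(\hat c_{n,j})_{j\le m}$ converge to the Gaussian laws of Theorem 2. Property (T) holds for each $j$, hence on $\{1,\ldots,m\}\times\R\times\Pi$. This proves Theorem 2, and Theorem 3 follows by continuous mapping. Theorem 1 follows in the same way from Steps 3 and 4 with $t=0$. In that case the second sum in \eqref{split} vanishes and (A1)--(A4) are not needed. Its limits are independent because they are jointly Gaussian and $\E[g_j(Y,X)g_k(Y,X)\mid X]=\ind{j=k}$. \hfill$\square$

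\section{Role of Assumptions (A5) and (A6)}

\noindent\textbf{The usual weights.} The indicators $\ind{x\le v}$ and $\ind{\beta^\top x\le z}$ form Vapnik--Chervonenkis classes, so they satisfy (A6) for every $F_X$ \citep[Sections 2.5--2.6]{vdvw1996}. The weights $\exp(\mathrm{i}v^\top x)$ are Lipschitz in $v$, so they satisfy (A6) on bounded sets $\Pi$ when $\E\|X\|^2<\infty$ \citep[Example 19.7]{vdv1998}.

Cui and Li integrate the exponential weights over all of $\R^d$ against a normal density $\Upsilon$. This case is covered without any moment of $X$. Index the weights by the unit ball of $L^2(\Upsilon)$, setting $h'(\gamma,x)=\mathrm{Re}\int\overline{\gamma(v)}\exp(\mathrm{i}v^\top x)\Upsilon(v)\,dv$. Then $|h'|\le1$, and (A6) is the central limit theorem in Hilbert space. Lemma \ref{env} for the original weights gives $\E D<\infty$, which is all that the proof needs from (A2) and (A3). The theorems therefore hold in the norm $\sup_y\|\cdot\|_{L^2(\Upsilon)}$.

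\medskip
\noindent\textbf{Theorem 2 fails without (A5).} Let $X$ be uniform on $(0,1)$, let $h(v,x)=\ind{x\le v}$, and take
\[
F(y\mid x,\theta)=\big(1-\tfrac12e^{-\theta y}\big)\ind{y\ge0},\qquad\theta_0=1,\qquad\hat\theta=1/(2\bar Y).
\]
Here $\dot F=\frac12ye^{-\theta y}\ind{y\ge0}$, and (A1)--(A4) and (A6) hold. However, $f_1(0,x)=\sqrt2$ and $\E g_1(Y,X)=\int_{1/2}^1\sqrt2\cos(\pi u)\,du=-\sqrt2/\pi$. Hence $n^{-1/2}\hat c_{n,1}(0,1)\to-2/\pi$ in probability, and $\hat c_{n,1}$ diverges.

\medskip
\noindent\textbf{Theorem 2 fails without (A6).} Let $Y\sim\mathcal N(\theta_0,1)$ be independent of $X$, and let $\hat\theta=\bar Y$. If $X$ is uniform on $(0,1)$ and $h(v,x)=x^{-2/3}\ind{x\le v}$, then (A1)--(A5) hold, but $\zeta_1(\theta_0,1)$ has infinite variance.

In this model the conclusion of Theorem 2 in fact implies (A6), for any $F_X$ and any $h$ satisfying (A2) and (A3). Those two assumptions make the weights a strong Glivenko--Cantelli class with bounded means, and $\E H<\infty$ by Lemma \ref{env}. The functions $f^\theta$ and $g^\theta$ do not depend on $x$, and they have bounded first and second derivatives in $\theta$. Fix $y$ with $f_j(y)\ne0$, and let $\dot g$ be the derivative of $g^\theta$ at $\theta_0$. Uniformly in $v$,
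\[
\hat c_{n,j}(y,v)/f^{\hat\theta}(y)=n^{-1/2}\sum_{i=1}^n\xi_ih(v,X_i)+\hat t\;\PP_n\big[\dot g(Y)h(v,X)\big]+o_p(1).
\]
The last average converges uniformly, because multiplication by a fixed bounded function preserves Glivenko--Cantelli classes with integrable envelope \citep{vdvw2000}. Weak convergence of $\hat c_{n,j}$ thus makes $n^{-1/2}\sum_i\xi_ih(\cdot,X_i)$ asymptotically tight. As the means are bounded, the same holds for $n^{-1/2}\sum_i\xi_i\{h(\cdot,X_i)-\E h(\cdot,X)\}$. For bounded, centered multipliers of unit variance, this is equivalent to the Donsker property \citep[Theorem 2.9.2]{vdvw1996}. So no weaker condition on the weights alone can replace (A6).

\end{document}
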